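# Quantile Treatment Effects Where the Number of Factors Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile factor models let the number of factors vary with the quantile level. We ask how well the quantile treatment effect on a single treated unit can be estimated near a level $\tau_0$ at which that number changes. The entering factor is weak there, and the existing unsmoothed two-step estimator can have an error of order $T^{-1/6}$. Yet the data are unusually informative at such levels. A factor that enters at positive speed forces the outcome densities to jump at their $\tau_0$-quantiles. Using these jumps, with $N$ controls, $T=O(N)$ periods, and unknown factors, loadings and $\tau_0$, we estimate the effect at level $\tau$ at the rate $T^{-1}+\sqrt{|\tau-\tau_0|/T}$. We show that this rate is minimax optimal. We also give conditions under which a fixed number of controls identifies the effect at $\tau_0$.

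## 1 Introduction

Synthetic control methods (Abadie, Diamond and Hainmueller, 2010) impute the counterfactual of a treated unit from untreated ones. With many controls, the imputation is often based on a factor model (Xu, 2017). Xu and Zheng (2025) carry this approach over to the quantile treatment effect on the treated (QTT). They fit the quantile factor model of Chen, Dolado and Gonzalo (2021) to the controls, and then run a quantile regression for the treated unit.

A main attraction of their framework is that the number of factors $r(\tau)$ may depend on the level $\tau$. In one of their designs, extra factors appear at the levels 0.3 and 0.8. Their theory, however, treats one level at a time and takes all factors at that level to be strong. This raises a question: what can be learned about the QTT at and near a level where $r(\tau)$ changes?

One would expect such levels to be the hardest, since continuity of the quantile functions makes the new factor arbitrarily weak. In this paper we show that they can be the easiest. If a factor is absent below $\tau_0$ and grows linearly above it, the quantile functions must have kinks at $\tau_0$, so the densities must jump. The jump locations form a low-rank matrix. We estimate this matrix where the jumps occur, together with $\tau_0$ and the QTT at $\tau_0$, with error $O_p(1/\min\{N,T\})$. We then use the fitted matrix as an anchor for the other levels. The resulting rate is optimal at every level when $T=O(N)$.

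Existing rates in this model are slower. Chen, Dolado and Gonzalo (2021) obtain $\min\{N,T\}^{-1/2}$ for the factor structure, and Liu (2026) shows that this is minimax optimal over a general class of quantile factor models. Xu and Zheng (2025) obtain $T^{-1/2}$ for the QTT under smooth densities and strong factors. Chen and Feng (2025) handle factors that are weak at some levels by pooling across levels, with factors that do not depend on the level.

Several of our ideas come from elsewhere. Fast estimation of the location of a density jump is classical (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981). The closest work is Chernozhukov and Hong (2004), who treat parametric regressions with observed regressors. We compare one-sided windows as in Müller (1992), and we use a minimum distance criterion in the spirit of Yatracos (1985), with the cut norm of Frieze and Kannan (1999).

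Our problem differs from these in three ways. First, the jump is implied by the change in the factor structure. Second, its location depends on a number of unknown parameters of order $N+T$, and every cell has its own unknown density. Third, we assume no lower bound on factor strength and do not estimate $r(\tau)$.

Section 2 presents the model and the estimators, and Section 3 gives the main results. Section 4 studies the two-step estimator. Section 5 considers a fixed number of controls, and Section 6 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Model

We observe $y_{it}$ for $i=1,\dots,N+1$ and $t=1,\dots,T$. Unit 1 is treated after period $T_0$, and $d_t=\mathbf 1\{t>T_0\}$. Factors and loadings are fixed parameters. Let $F_{it}$ and $Q_{it}$ be the distribution and quantile functions of $y_{it}$. On an interval $\mathcal T=[\underline\tau,\overline\tau]\subset(0,1)$, the model of Xu and Zheng (2025) is
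$$Q_{it}(\tau)=\lambda_i(\tau)'f_t(\tau)+\delta(\tau)d_t\mathbf 1\{i=1\},\tag{2.1}$$
where $\delta(\tau)$ is the QTT.

Write $Q(\tau)$ for the $N\times T$ matrix of control quantiles, $r(\tau)$ for its rank, and $Q_1(\tau)$ for the vector of treated quantiles. Put $n=\min\{N,T\}$. For a vector or matrix, $\|\cdot\|_1$ is the mean absolute entry and $\|\cdot\|_2$ is the root mean squared entry. Let $\sigma_j(L)$ be the $j$-th singular value of $L/\sqrt{NT}$.

The leading example of a change in $r(\tau)$ is
$$Q_{it}(\tau)=\lambda_i^\circ(\tau)'f_t^\circ(\tau)+(\tau-\tau_0)_+\,\mu_i(\tau)g_t(\tau)+\delta(\tau)d_t\mathbf 1\{i=1\},\tag{2.2}$$
with continuously differentiable coefficient functions. The factor $g_t$ matters only above $\tau_0$. This is a continuous version of the design in Appendix B.3 of Xu and Zheng (2025). Simply switching the new term on at full strength would make quantiles cross wherever $\mu_ig_t<0$.

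In general, define the *kink* of a cell by
$$J_{it}=Q_{it}'(\tau_0+)-Q_{it}'(\tau_0-),$$
and let $J$ be the matrix of control kinks. The density at $Q_{it}(\tau)$ is $1/Q_{it}'(\tau)$, so a nonzero kink is a jump in the density. In (2.2), $J_{it}=\mu_i(\tau_0)g_t(\tau_0)$.

### 2.2 Estimation

The estimators use three constants from the assumptions below: an upper bound $k$ on $r(\tau)$, a bound $B\ge1$, and a small $b>0$. Set
$$\mathcal T_0=[\underline\tau+2b,\overline\tau-2b],\qquad h=\frac bB,\qquad \gamma=\frac1{16B^3},\qquad \eta=\frac{\gamma}{48B^4}.$$

The controls are fitted in the set $\mathcal M$ of $N\times T$ matrices with rank at most $k$ and entries in $[-B,B]$. Given $L\in\mathcal M$ and a set $I$ of controls, the treated unit is fitted in
$$\mathcal W(L,I)=\Big\{\Big(\tfrac1N\textstyle\sum_{i\in I}w_iL_{it}+\delta d_t\Big)_{t\le T}:\ |w_i|\le B,\ |\delta|\le2B^2\Big\}.$$
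All optimizers are global, and ties are broken arbitrarily. Steps involving only the controls use no data on unit 1.

We first find the approximate position and the direction of the jumps. Let $\rho_u(a)=a(u-\mathbf 1\{a\le0\})$.

**Algorithm 1 (Pilot Estimates).**

*Step 1:* Fix a finite grid $\mathcal G\subset\mathcal T_0$ that comes within $b\eta/\gamma$ of every point of $\mathcal T_0$. For $u\in\mathcal G\cup(\mathcal G\pm b)$, let $\widetilde Q(u)$ minimize the controls' check loss $\sum\rho_u(y_{it}-L_{it})$ over $\mathcal M$. Let $\widetilde Q_1(u)$ minimize the treated unit's check loss over $\mathcal W(\widetilde Q(u),\{2,\dots,N+1\})$.

*Step 2:* For $u\in\mathcal G$, put
$$\widetilde J_{it}(u)=\{\widetilde Q_{it}(u+b)-2\widetilde Q_{it}(u)+\widetilde Q_{it}(u-b)\}/b.$$
Let $\widetilde\tau$ maximize $\|\widetilde J(u)\|_1$, computed over the controls.

*Step 3:* Let $\widetilde\alpha_i$ and $\widetilde\beta_t$ be the row and column means of the control matrix $(|\widetilde J_{it}(\widetilde\tau)|)$. Keep the controls $I=\{i:\widetilde\alpha_i\ge1/(2B)\}$ and the periods $S=\{t:\widetilde\beta_t\ge1/(2B)\}$.

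To locate the jumps precisely, we compare the mass just below a candidate value with the mass just above it. Define
$$\kappa(y,a)=\mathbf 1\{a-h<y\le a\}-\mathbf 1\{a<y\le a+h\}.$$
Let $\psi_{it}(a)=\operatorname{sgn}(\widetilde J_{it}(\widetilde\tau))\,\kappa(y_{it},a)$ if $|a-\widetilde Q_{it}(\widetilde\tau)|\le h/2$, and let $\psi_{it}(a)=-1$ otherwise.

**Algorithm 2 (QTT at the Change Level).**

*Step 1:* Let $\widehat Q^*$ maximize $\sum_{I\times S}\psi_{it}(L_{it})$ over $\mathcal M$.

*Step 2:* Let $\widehat Q_1^*$ maximize $\sum_{S}\psi_{1t}(L_t)$ over $\mathcal W(\widehat Q^*,I)$. Call its coefficient on $d_t$ $\widehat\delta^*$.

*Step 3:* Let $\widehat\tau_0$ be the weighted mean of $\mathbf 1\{y_{it}\le\widehat Q^*_{it}\}$ over the control cells, with weights $\widehat\omega_{it}=(\widetilde\alpha_i-\frac1{2B})_+(\widetilde\beta_t-\frac1{2B})_+$.

At another level $\tau$, we count the observations that lie between a candidate and this anchor. The indicator being counted has variance of order $|\tau-\tau_0|$, which is the source of the gain over quantile regression. Put
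$$R_{it}(a)=\mathbf 1\{y_{it}\le a\}-\mathbf 1\{y_{it}\le\widehat Q^*_{it}\}-(\tau-\widehat\tau_0).$$

**Algorithm 3 (QTT at Other Levels).**

*Step 1:* Let $\widehat Q(\tau)$ minimize $\max_A|\sum_AR_{it}(L_{it})|$ over $\mathcal M$, where $A$ ranges over the product subsets of $I\times S$.

*Step 2:* Partition $S$ into a bounded number of groups according to the direction of the regressor vector. Precisely, apply Lemma 1(i) to the span of $\mathcal W(\widehat Q(\tau),I)$ restricted to $S$.

*Step 3:* Minimize $\max_A|\sum_{t\in A}R_{1t}(L_t)|$ over $\mathcal W(\widehat Q(\tau),I)$, where $A$ ranges over these groups. Call the coefficient on $d_t$ $\widehat\delta(\tau)$.

## 3 Asymptotic Theory

Our first result links the number of factors to the smoothness of the densities. It holds for every $N$ and $T$.

**Theorem 1.** *Suppose $Q(\cdot)$ has finite one-sided derivatives at $\tau_0$, and let $r_0=r(\tau_0)$.*

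*(i) The entry speeds $\nu_j^\pm=\lim_{s\downarrow0}\sigma_{r_0+j}(Q(\tau_0\pm s))/s$ exist for $j\ge1$, and*
$$\sum_j(\nu_j^+-\nu_j^-)^2\le\|J\|_2^2 .$$

*(ii) Suppose the control densities are positive and $l\ge0$ times continuously differentiable near their $\tau_0$-quantiles, and $r(\tau)\le r_0$ just below $\tau_0$. Then $\sigma_{r_0+1}(Q(\tau_0+s))=o(s^{l+1})$.*

Thus a factor that is absent on one side of $\tau_0$ and enters at speed $\nu$ on the other forces $\|J\|_2\ge\nu$. If $|J_{it}|\le B$, then at least a fraction $3\nu^2/(4B^2)$ of the cells have $|J_{it}|\ge\nu/2$. Conversely, Assumption 7 of Xu and Zheng (2025) requires at least ten derivatives, so it admits only new factors of strength $o(s^{11})$. A factor that passes through zero, like the scale factor at the median in their running example, has $\nu^+=\nu^-$ and need not produce a jump.

We now state the assumptions for estimation.

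**Assumption 1 (Factor Structure).** The $y_{it}$ are independent. For $\tau\in\mathcal T$, (2.1) holds, $r(\tau)\le k$, and $|Q_{it}(\tau)|\le B$.

**Assumption 2 (Densities).** Each $F_{it}$ is $B$-Lipschitz. There is a level $\tau_0\in\mathcal T_0$ such that each $Q_{it}$ is continuously differentiable on $[\underline\tau,\tau_0]$ and on $[\tau_0,\overline\tau]$, with $1/B\le Q_{it}'\le B$. Within each of these intervals, $|Q'_{it}(u)-Q'_{it}(u')|\le\eta$ whenever $|u-u'|\le2b$.

Let $\alpha_i$ and $\beta_t$ be the row and column means of the control matrix $(|J_{it}|)$. Call a control or a period *exposed* if its mean is at least $1/B$.

**Assumption 3 (Exposure).** At least $N/B$ controls are exposed. For all $t$, $|J_{1t}|\ge\beta_t/B$, and $|J_{it}|\ge\alpha_i\beta_t/B$ for $i\ge2$.

**Assumption 4 (Identification).** For each $\tau\in\mathcal T$ there are weights $w_i,v_t\in[-B,B]$, supported on the exposed controls and periods, such that
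$$Q_{1t}(\tau)=\frac1N\sum_{i\ge2}w_iQ_{it}(\tau)+\delta(\tau)d_t,\qquad \sum_tv_tQ_{it}(\tau)=0\ \ (i\ge2),\qquad \frac1T\sum_tv_td_t=1.$$

The last condition in Assumption 2 holds for small $b$ whenever the derivatives are equicontinuous on each side of $\tau_0$.

Assumption 3 restricts how the kinks found in Theorem 1 are arranged. For large $B$ it holds if all kinks are bounded away from zero. It also holds in (2.2) if the new factor is pervasive and the treated unit loads on it. Kinks may have either sign, and many may vanish.

Assumption 4 replaces the strong factor and rank conditions of Xu and Zheng (2025). In (2.2), least squares weights satisfy it for large $B$ if the vectors $(\lambda_i^\circ,\mu_i)$ and $(f_t^\circ,g_t,d_t)$ are bounded and their Gram matrices over the exposed controls and periods, divided by $N$ and $T$, are uniformly positive definite. The strength $(\tau-\tau_0)_+$ plays no role in this condition.

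Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4. Below, $O_p$ is uniform over $\mathcal P$ and over the choice of $\tau\in\mathcal T_0$, so $\tau$ may depend on the sample size.

**Theorem 2.** *Under Assumptions 1–4, as $n\to\infty$,*
$$|\widehat\delta^*-\delta(\tau_0)|+|\widehat\tau_0-\tau_0|+\frac1{NT}\sum_{I\times S}|\widehat Q^*_{it}-Q_{it}(\tau_0)|=O_p\Big(\frac1n\Big),$$
$$|\widehat\delta(\tau)-\delta(\tau)|=O_p\Big(\frac1n+\sqrt{\frac{|\tau-\tau_0|}{n}}\Big).$$

There is no restriction on the relative growth of $N$ and $T$. The error at $\tau_0$ is $o_p(T^{-1/2})$ as soon as $N/\sqrt T\to\infty$. By contrast, quantile regression keeps the rate $T^{-1/2}$ at a density jump even when the regressors are observed (Knight, 1998).

The next result shows that the rate for the QTT is sharp when $T=O(N)$.

**Theorem 3.** *Let $T_0/T$ converge to a limit in $(0,1)$, let $k\ge2$, and let $B$ be large enough. There is $c>0$ such that, for large $n$ and all $\tau_0,\tau\in\mathcal T_0$,*
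$$\inf_{\bar\delta}\ \sup_{P}\ P\Big(|\bar\delta-\delta(\tau)|\ge c\Big\{\frac1T+\sqrt{\frac{|\tau-\tau_0|}T}\Big\}\Big)\ge\frac14 .$$
*The infimum is over all estimators, and the supremum is over the members of $\mathcal P$ with change level $\tau_0$. The bound holds even if the factors and loadings are known.*

## 4 Comparison with the Two-Step Estimator

Consider the design
$$Q_{it}(u)=1+2u+(u-\tau_0)_+\,\mu_ig_t,\qquad u\in(0,1),\quad \mu_i,g_t\in\{-1,1\},\tag{4.1}$$
in which the treatment has no effect. Let $N=T=2T_0$ be a multiple of 8. Let $\mu_i=1$ for the treated unit and for half of the controls. Let $g_t=1$ in one quarter of the pre-treatment periods and in three quarters of the post-treatment periods.

Assumptions 1–4 hold for $k\ge2$ and large $B$. For Assumption 4, let $w$ average the controls with $\mu_i=1$, and let $v$ contrast the post- and pre-treatment periods with $g_t=1$.

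The unsmoothed estimator NQTT of Xu and Zheng (2025) first fits $k$ factors by check loss. With the recommended threshold, it counts those with $\sigma_j/\sigma_1\ge T^{-1/6}$. It refits with that number of factors, and then runs a quantile regression of $y_{1t}$ on the estimated factors and $d_t$. We take global minimizers over sufficiently large compact parameter sets.

**Theorem 4.** *In this design, let $\tau=\tau_0+s$ with $\sqrt T\,s\to\infty$ and $s\le T^{-1/6}$. Then the NQTT estimate equals $(4/5+o_p(1))\,s$.*

Over this whole range, $s$ is of larger order than the optimal error $\sqrt{s/T}$. At $s=T^{-1/6}$, NQTT has an error of order $T^{-1/6}$, while $\widehat\delta(\tau)$ has error $O_p(T^{-7/12})$. This does not contradict Xu and Zheng (2025), whose assumptions exclude weak factors and density jumps.

## 5 Extension: A Fixed Number of Controls

With a fixed number of measurements per latent effect, a conditional quantile restriction generally gives only set identification (Rosen, 2012). At a change level, the jumps can restore point identification.

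In this section the distributions $F_{it}$ depend on a random state. The state has one law before treatment and a possibly different law afterwards. Given the state, the $N+1$ outcomes are independent and
$$Q_{it}(\tau_0)=c_i+\lambda_i'f_t+\delta(\tau_0)d_t\mathbf 1\{i=1\},\qquad f_t\in\mathbb R^r.$$

**Theorem 5.** *Let $N\ge r\ge1$, and suppose the following hold both before and after treatment.*

*(a) Every $r$ of the vectors $\lambda_1,\dots,\lambda_{N+1}$ are linearly independent.*

*(b) The factor $f_t$ has a bounded density with bounded support.*

*(c) Each conditional density is bounded by $B$, is $B$-Lipschitz on each side of $Q_{it}(\tau_0)$, and jumps there by $j_{it}$.*

*(d) The product $\prod_ij_{it}$ is almost surely positive or almost surely negative.*

*Then $\delta(\tau_0)$ is identified from the pre- and post-treatment laws of $(y_{1t},\dots,y_{N+1,t})$.*

In (2.2), condition (d) holds whenever $N+1$ is even and the $\mu_i(\tau_0)$ and $g_t(\tau_0)$ are nonzero.

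## 6 Conclusions

A factor that enters a quantile factor model at positive speed leaves jumps in the outcome densities. Under our assumptions and with $T=O(N)$, these jumps make the QTT at the change level estimable at rate $1/T$. They also improve the rate in every shrinking neighborhood of that level, where selecting the number of factors can fail.

The analysis has limitations. We assume independent errors and known bounds $(k,B,b)$. We do not give a limit distribution or an efficient method for the nonconvex optimizations. We do not claim optimality when $N=o(T)$, and further smoothness might improve the term $\sqrt{|\tau-\tau_0|/T}$ very near $\tau_0$. Factors that enter more slowly than linearly are not covered by Theorem 2.

## Appendix: Proofs

We treat the controls and the treated unit together. Cells are indexed by $e$, there are $m$ of them, and $K=2k+2$.

* In the *control case*, $m=NT$, $p=N+T$, and $\mathcal D$ is the set of matrices of rank at most $K$.
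* In the *treated case*, $m=T$, $p=1$, and $\mathcal D$ is a subspace of $\mathbb R^T$ of dimension at most $K$. We condition on the controls, so $\mathcal D$ may depend on them.

In both cases $p/m\le2/n$. Positive constants $c,C$ do not depend on $N$, $T$, $\tau$ or the distribution. Put $Z_e(a)=\mathbf 1\{y_e\le a\}-F_e(a)$.

We use one fact on random matrices. An $N\times T$ matrix with independent centered entries bounded by one has expected operator norm at most $C\sqrt{N+T}$ (Vershynin, 2018, Theorem 4.4.5).

**Lemma 1.** *(i) There is a family of at most $e^{Cp}$ sets of cells such that every $D\in\mathcal D$ has constant weak sign on some member $A$ with $\sum_A|D_e|\ge c\sum_e|D_e|$. In the control case the product sets form such a family. In the treated case the family is a partition of the periods.*

*(ii) For $R>0$ and $\varepsilon\in(0,1)$, the set $\{D\in\mathcal D:\|D\|_1\le R\}$ is covered by $e^{C_\varepsilon p}$ entrywise brackets $[D^-,D^+]$ with $\|D^+-D^-\|_1\le\varepsilon R$. The constant $C_\varepsilon$ does not depend on $R$.*

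**Proof.** By Auerbach's lemma, a subspace of $\mathbb R^T$ has a basis of $\|\cdot\|_1$-unit vectors whose coordinate functionals have norm one. Let $x_t$ collect the $t$-th entries of the basis vectors, and let $|\cdot|_1,|\cdot|_\infty$ be the usual vector norms. Each element of the subspace then satisfies
$$D_t=\theta'x_t,\qquad|\theta|_\infty\le\|D\|_1,\qquad T^{-1}\textstyle\sum_t|x_t|_1\le K.$$

(i) Divide the periods into $G\le C$ groups, within each of which $x_t/|x_t|_1$ has $|\cdot|_1$-diameter at most $1/(2K)$. Periods with $x_t=0$ form their own group. If $D$ takes both signs on a group, then $|D_t|\le|\theta|_\infty|x_t|_1/(2K)$ throughout that group. Such groups carry at most half of $\sum_t|D_t|$. Hence some group of constant sign carries a share of at least $1/(2G)$.

For a matrix, apply this to its row space. Each row selects a group and a sign. One of the $2G$ possible selections is made by rows that carry at least $1/(2G)$ of the total. These rows and that group form the required product set, with $c=1/(4G^2)$.

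(ii) In the treated case, round $\theta$ to multiples of $\varepsilon R$. There are at most $C_\varepsilon$ outcomes, and the error at $t$ is at most $\varepsilon R|x_t|_1$.

For a matrix, write $D_{it}=\theta_i'x_t$ with a basis of its row space, so that $N^{-1}\sum_i|\theta_i|_\infty\le R$. Round the entries of $x_t$ and $\theta_i$ toward zero, to multiples of $\varepsilon$ and $\varepsilon R$ respectively. Then
$$|D_{it}-\bar\theta_i'\bar x_t|\le\varepsilon R(|\bar x_t|_1+K)+\varepsilon|\bar\theta_i|_1 .$$
The right side depends only on the rounded values, and its mean is at most $3K\varepsilon R$. The number of $z\in\mathbb Z^T$ with $|z|_1\le T/\varepsilon$ is at most $\sum_ze^{T/\varepsilon-|z|_1}\le(3e^{1/\varepsilon})^T$, and likewise with $N$ in place of $T$. So there are at most $(3e^{1/\varepsilon})^{K(N+T)}$ outcomes. In both cases, rescaling $\varepsilon$ finishes the proof. ∎

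**Lemma 2.** *Fix an array $q$ and a family $\mathcal Z$ of at most $e^{Cp}$ arrays with entries in $[-1,1]$. Let $[\cdot]$ be either the identity or truncation to $[-h,h]$. For every $\varepsilon>0$,*
$$\sup_{D\in\mathcal D,\,z\in\mathcal Z}\Big\{\Big|\frac1m\sum_ez_e\{Z_e(q_e+[D_e])-Z_e(q_e)\}\Big|-\varepsilon\|D\|_1\Big\}=O_p(p/m).$$

**Proof.** We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/(4+4B)$. Cover the ball of radius $R$ by brackets of width $\varepsilon'R$ that meet it, and apply $[\cdot]$ to their endpoints. If $D^-\le[D]\le D^+$, monotonicity and the Lipschitz bound give
$$|Z_e(q_e+[D_e])-Z_e(q_e+D^-_e)|\le Z_e(q_e+D_e^+)-Z_e(q_e+D_e^-)+2B(D_e^+-D_e^-).$$
The absolute average in the statement is therefore at most
$$\Big|\frac1m\sum z_e\{Z_e(q_e+D_e^-)-Z_e(q_e)\}\Big|+\Big|\frac1m\sum\{Z_e(q_e+D_e^+)-Z_e(q_e+D_e^-)\}\Big|+2B\varepsilon'R.$$

Each sum has independent centered terms bounded by one, with total variance at most $2BmR$. By Bernstein's inequality and a union bound, the display is at most $\varepsilon R/2$ for all brackets and all $z$, except with probability $4\exp(C_\varepsilon p-c_\varepsilon mR)$.

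Take $R=2^jMp/m$ for $j\ge0$. The exceptional probabilities have an arbitrarily small sum when $M$ is large. Outside these events, the average is at most $\varepsilon\max\{\|D\|_1,Mp/m\}$ for every $D$. ∎

**Lemma 3.** *Fix an array $q$ and a level $u$. Let $\mathbb G(D)$ be the centered version of $m^{-1}\sum_e\{\rho_u(y_e-q_e-D_e)-\rho_u(y_e-q_e)\}$. For every $\varepsilon>0$,*
$$\sup_{D\in\mathcal D}\{|\mathbb G(D)|-\varepsilon\|D\|_2^2\}=O_p(p/m).$$

**Proof.** Let $\xi_e$ be independent random signs. The check function is 1-Lipschitz, so symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|D\|_2\le R}|\mathbb G(D)|\le4\,\mathbb E\sup_{\|D\|_2\le R}\Big|\frac1m\sum\xi_eD_e\Big|\le CR\sqrt{p/m}.$$
The last step uses the operator norm bound in the control case and projection onto $\mathcal D$ in the treated case. By Markov's inequality, the supremum exceeds $\varepsilon R^2/4$ with probability at most $C\sqrt{p/m}/(\varepsilon R)$. Sum this over $R=2^jM\sqrt{p/m}$ and let $M$ grow. ∎

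We now prove the theorems.

**Proof of Theorem 1.** In suitable orthonormal bases, $Q(\tau_0)=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible of order $r_0$. Let $Q^{11},Q^{12},Q^{21},Q^{22}$ be the corresponding blocks of $Q(\tau_0+s)$, and put
$$H(s)=Q^{22}-Q^{21}(Q^{11})^{-1}Q^{12}.$$
Block elimination turns $Q(\tau_0+s)$ into $\operatorname{diag}(Q^{11},H(s))$, using left and right multipliers that tend to the identity. Hence $\sigma_{r_0+j}(Q(\tau_0+s))=(1+o(1))\sigma_j(H(s))$ as $s\to0$.

The off-diagonal blocks are $O(|s|)$. So, as $s\to0\pm$, $H(s)/s$ tends to the lower right block of $Q'(\tau_0\pm)$. The $\nu_j^\pm$ are the normalized singular values of these two blocks, whose difference is a block of $J$. By Mirsky's inequality, the Euclidean distance between two vectors of singular values is at most the Frobenius distance between the matrices. This proves (i).

In (ii), $H$ is $l+1$ times continuously differentiable and vanishes for small $s\le0$. Taylor's theorem gives $H(s)=o(s^{l+1})$. ∎

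**Proof of Theorem 2.** We proceed in five steps.

**Step 1: Pilot estimates.** All candidate arrays are uniformly bounded. At every level $u$ used by the algorithms, the density lies in $[1/B,B]$ within distance $h$ of $Q_e(u)$. Therefore, for every candidate value $a$,
$$c|a-Q_e(u)|\le|F_e(a)-u|\le B|a-Q_e(u)|.\tag{A.1}$$
The expected check loss has derivative $F_e(a)-u$. So the expected excess loss of a candidate $L$ lies between $c\|L-Q(u)\|_2^2$ and $C\|L-Q(u)\|_2^2$. Lemma 3 then gives $\|\widetilde Q(u)-Q(u)\|_2^2=O_p(1/n)$.

By Assumption 4, the treated class contains a vector within $B\|\widetilde Q(u)-Q(u)\|_2$ of $Q_1(u)$. The same argument gives $\|\widetilde Q_1(u)-Q_1(u)\|_2^2=O_p(1/n)$.

Let $J^b_{it}(u)$ be the population version of $\widetilde J_{it}(u)$, and let $\vartheta(u)=(1-|u-\tau_0|/b)_+$. The derivative of $Q_{it}(u)-J_{it}(u-\tau_0)_+$ changes by at most $2\eta$ over a distance $b$. Thus
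$$|J^b_{it}(u)-\vartheta(u)J_{it}|\le2\eta.\tag{A.2}$$

With probability tending to one, $\|\widetilde J(u)\|_1$ is within $5\eta/2$ of $\vartheta(u)\|J\|_1$ for all $u\in\mathcal G$. Some grid point has $\vartheta\ge1-\eta/\gamma$, and $\|J\|_1\ge B^{-2}\ge\gamma$. Hence $\vartheta(\widetilde\tau)\ge1-6\eta/\gamma=1-1/(8B^4)$. In particular,
$$\vartheta(\widetilde\tau)\ge7/8,\qquad|Q_{it}(\widetilde\tau)-Q_{it}(\tau_0)|\le h/8 .$$

Call a row or column of the control matrix *exceptional* if its mean of $|\widetilde J_{it}(\widetilde\tau)-J^b_{it}(\widetilde\tau)|$ exceeds $\eta$. By Chebyshev's inequality, the fractions of exceptional rows and columns are $O_p(1/n)$. For a nonexceptional row, (A.2) has two consequences:

* If the row is exposed, then $\widetilde\alpha_i\ge3/(4B)$, so it is kept.
* If the row is kept, then $\alpha_i\ge1/(4B)$.

The same holds for columns.

Let $E=I\times S$ in the control case and $E=S$ in the treated case. Call $e\in E$ *good* if
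$$|J_e|\ge\gamma,\qquad\operatorname{sgn}\widetilde J_e(\widetilde\tau)=\operatorname{sgn}J_e,\qquad|\widetilde Q_e(\widetilde\tau)-Q_e(\tau_0)|\le h/4 .$$
By Assumption 3, the first condition holds outside the exceptional rows and columns. Given the first, the other two can fail only if a pilot error in that cell exceeds a fixed constant. By Chebyshev's inequality again, only $O_p(m/n)$ cells of $E$ are not good.

From now on, write $\|D\|_E=m^{-1}\sum_E|D_e|$. Setting a matrix to zero outside $I\times S$ does not raise its rank, and $S$ depends only on the controls. So Lemmas 1 and 2 apply to arrays restricted to $E$, although $E$ is random.

We also need a comparison array $L^\circ$ in each candidate class. In the control case it is the true quantile matrix at the target level. In the treated case, if $\widehat Q$ is the control fit at that level, it is $L^\circ_t=N^{-1}\sum_{i\in I}w_i\widehat Q_{it}+\delta d_t$ with the true $w$ and $\delta$. Let $\zeta$ be the $\|\cdot\|_E$-distance from $L^\circ$ to the truth. Any row dropped from the support of $w$ is exceptional, so
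$$\zeta=0\ \text{ (controls)},\qquad\zeta\le B\|\widehat Q-Q\|_E+O_p(1/n)\ \text{ (treated)}.\tag{A.3}$$

**Step 2: Quantiles at $\tau_0$.** Put $q_e=Q_e(\tau_0)$ and
$$M_e(a)=\operatorname{sgn}(J_e)\,\mathbb E\kappa(y_e,a)=\operatorname{sgn}(J_e)\{2F_e(a)-F_e(a-h)-F_e(a+h)\}.$$
If $|J_e|\ge\gamma$, the density jumps at $q_e$ by at least $\gamma/B^2$ in absolute value, with sign opposite to $J_e$. On each side of $q_e$, up to distance $2h$, the density stays within $B^2\eta$ of its one-sided limit.

It follows that $M_e'\le-\gamma/B^2+4B^2\eta\le-\gamma/(2B^2)$ on $(q_e,q_e+h)$. Likewise $M_e'\ge\gamma/(2B^2)$ on $(q_e-h,q_e)$. Let $[\cdot]$ denote truncation to $[-h,h]$. Since candidates are bounded,
$$M_e(q_e+[a-q_e])-M_e(q_e)\le-c|a-q_e|.\tag{A.4}$$
For every cell, $M_e$ is bounded by one and is $4B$-Lipschitz.

Define the infeasible criterion
$$\Psi(L)=\frac1m\sum_E\operatorname{sgn}(J_e)\,\kappa(y_e,q_e+[L_e-q_e]).$$
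Apply Lemma 2 at $q$ and $q\pm h$, with $z=\operatorname{sgn}J$ and small $\varepsilon$. Together with (A.4) and Step 1, this gives, uniformly over candidates,
$$-C\|L-q\|_E-O_p(1/n)\le\Psi(L)-\Psi(q)\le-c\|L-q\|_E+O_p(1/n).\tag{A.5}$$

On a good cell, $\psi_e(a)$ never exceeds the corresponding term of $\Psi$, and the two agree when $|a-q_e|\le h/4$. At most $4m\zeta/h$ cells of $E$ have $|L_e^\circ-q_e|>h/4$. So the maximizer $\widehat L$ of $\sum_E\psi_e$ satisfies
$$\Psi(\widehat L)\ge\Psi(L^\circ)-C\zeta-O_p(1/n).$$
By (A.5), $\|\widehat L-q\|_E\le C\zeta+O_p(1/n)$. Using (A.3), first for the controls and then for the treated unit, we obtain
$$\|\widehat Q^*-Q(\tau_0)\|_E+\|\widehat Q_1^*-Q_1(\tau_0)\|_E=O_p(1/n).\tag{A.6}$$

**Step 3: The change level.** Let $A$ range over the sets used in Algorithm 3. In both cases, Lemma 2, (A.6) and the Lipschitz bound give
$$\max_A\Big|\frac1m\sum_A\big(\mathbf 1\{y_e\le\widehat Q^*_e\}-\mathbf 1\{y_e\le q_e\}\big)\Big|=O_p(1/n).\tag{A.7}$$

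The weight $\widehat\omega_{it}$ is the integral of $\mathbf 1\{\widetilde\alpha_i>x\}\mathbf 1\{\widetilde\beta_t>x'\}$ over $x,x'\in[1/(2B),4B/b]$. So (A.7) also holds for the $\widehat\omega$-weighted sum. Assumption 4 implies that at least $T/B$ periods are exposed. By Step 1, $\|\widehat\omega\|_1\ge c$ with probability tending to one.

It remains to bound $m^{-1}\sum\widehat\omega_eZ_e(q_e)$. Let $\omega(u)$ be the weights computed from $J^b(u)$. These are finitely many bounded nonrandom arrays, so
$$m^{-1}\sum\omega_e(\widetilde\tau)Z_e(q_e)=O_p((NT)^{-1/2}).$$
The matrix $\widehat\omega-\omega(\widetilde\tau)$ has rank at most two and $\|\cdot\|_2$-norm $O_p(n^{-1/2})$. By the operator norm bound, it contributes $O_p(n^{-1/2}\sqrt{p/m})=O_p(1/n)$. Hence $\widehat\tau_0-\tau_0=O_p(1/n)$.

**Step 4: Quantiles at $\tau$.** Put $\ell=1/n+\sqrt{|\tau-\tau_0|/n}$. By Step 3, uniformly in $A$ and $L$,
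$$\begin{aligned}\frac1m\sum_AR_e(L_e)={}&\frac1m\sum_A\{F_e(L_e)-\tau\}+\frac1m\sum_A\{Z_e(L_e)-Z_e(Q_e(\tau))\}\\&+\frac1m\sum_A\{Z_e(Q_e(\tau))-Z_e(q_e)\}+O_p(1/n).\end{aligned}$$
By Lemma 2, the second term is at most $\varepsilon\|L-Q(\tau)\|_E+O_p(1/n)$ in absolute value. The summands of the third term have variance at most $|\tau-\tau_0|$. By Bernstein's inequality and a union bound over $e^{Cp}$ sets, that term is $O_p(\ell)$. In particular, the criterion of Algorithm 3, divided by $m$, is at most $C\zeta+O_p(\ell)$ at $L^\circ$.

For any candidate $L$, apply Lemma 1(i) to $L-L^\circ$ restricted to $E$. Suppose $L\ge L^\circ$ on the resulting set $A$; the other sign is symmetric. By (A.1), for $e\in A$,
$$F_e(L_e)-\tau\ge c|L_e-L_e^\circ|-C|L_e^\circ-Q_e(\tau)|.$$
Sum over $A$ and take $\varepsilon$ small. The normalized criterion at $L$ is then at least $c\|L-Q(\tau)\|_E-C\zeta-O_p(\ell)$.

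So the minimizer has error at most $C\zeta+O_p(\ell)$. By (A.3), both fits in Algorithm 3 have $\|\cdot\|_E$-error $O_p(\ell)$.

**Step 5: The treatment effect.** At either target level, write the treated fit as $\widehat L_t=N^{-1}\sum_{i\in I}\widehat w_i\widehat Q_{it}+\widehat\delta d_t$. Assumption 4 gives the identity
$$\widehat\delta-\delta=\frac1T\sum_tv_t\Big(\frac1N\sum_{i\in I}\widehat w_iQ_{it}+\widehat\delta d_t-Q_{1t}\Big).$$
Periods outside $S$ with $v_t\ne0$ are exceptional, and they contribute $O_p(1/n)$. Therefore
$$|\widehat\delta-\delta|\le B\|\widehat L-Q_1\|_E+B^2\|\widehat Q-Q\|_E+O_p(1/n).$$
The theorem now follows from (A.6) and Step 4. ∎

**Proof of Theorem 3.** Let $P_0$ be the model (4.1) with alternating signs $\mu_i$ and $g_t$. With weights constructed as in Section 4, $P_0\in\mathcal P$ for large $B$. We obtain $P_1$ by adding an effect $\delta(\cdot)$ for the treated unit after $T_0$. Put $s=|\tau-\tau_0|$, and let $c_0>0$ be small.

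If $s\le1/T$, take $\delta\equiv c_0/T$. The densities in (4.1) have uniformly bounded variation. So each post-treatment observation contributes at most $Cc_0/T$ to the total variation distance.

If $s>1/T$, take
$$\delta(u)=c_0\sqrt{s/T}\;\varphi\Big(\frac{u-\tau}{bs}\Big),$$
where $\varphi$ is smooth, is supported on $[-1/2,1/2]$, and has $\varphi(0)=1$. The support of $\delta$ lies in $\mathcal T$ and avoids $\tau_0$. Also $|\delta'|\le Cc_0/\sqrt{sT}\le\eta/2$, so $P_1\in\mathcal P$.

In this second case each post-treatment density changes only on an interval of length at most $Cs$, on which it was constant. Its relative change there is at most $Cc_0/\sqrt{sT}$. The $\chi^2$ divergence per observation is thus at most $Cc_0^2/T$.

In both cases, for small $c_0$, the total variation distance between $P_0$ and $P_1$ is at most $1/2$. The two values of $\delta(\tau)$ differ by $c_0\max\{1/T,\sqrt{s/T}\}$. Le Cam's two-point argument gives the result. ∎

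**Proof of Theorem 4.** The vectors $\mu$ (over the controls) and $g$ have mean zero. So the nonzero values $\sigma_j(Q(\tau))$ are $1+2\tau$ and $s$. As in Step 1 above, the $k$-factor fit has $\|\cdot\|_2$-error $O_p(T^{-1/2})$. By Weyl's inequality, exactly one factor is selected with probability tending to one.

Put $q_0=1+2\tau_0$. For small $x\ge0$,
$$F_{it}(q_0+x)=\tau_0+\frac{x}{2+\mu_ig_t}.\tag{A.8}$$
Let $\bar L$ be the constant matrix with entries $q_0+3s/2$. By (A.8), the gradient of the expected check loss at $\bar L$ has entries $-(s/2)\mu_ig_t$.

Write $\langle\cdot,\cdot\rangle$ for the mean of entrywise products. Every rank-one matrix $L$ satisfies
$$\langle\mu g',L\rangle\langle\mathbf 1\mathbf 1',L\rangle=\langle\mu\mathbf 1',L\rangle\langle\mathbf 1g',L\rangle .$$
Each of the three terms involving $\mu$ or $g$ is at most $\|L-\bar L\|_2$ in absolute value. Also $\langle\mathbf 1\mathbf 1',L\rangle\ge1/2$ when $\|L-\bar L\|_2\le1/2$. Treating this case and its complement separately gives $|\langle\mu g',L\rangle|\le2\|L-\bar L\|_2^2$.

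The expected loss of a bounded rank-one $L$ therefore exceeds that of $\bar L$ by at least $(c-s)\|L-\bar L\|_2^2$. By Lemma 3, the one-factor fit is within $O_p(T^{-1/2})$ of $\bar L$. Hence its normalized factor satisfies $\|\widehat f-\mathbf 1\|_2=O_p(T^{-1/2})$, up to sign.

For the treated unit, put $L^\dagger_t=q_0+6s/5+(4s/5)d_t$. By (A.8), the gradient entries $F_{1t}(L^\dagger_t)-\tau$ are $O(s)$. They sum to zero over the pre-treatment periods and over the post-treatment periods.

So for $L=\lambda\widehat f+\delta d$, the expected loss minus that of $L^\dagger$ has two parts. The linear part is uniformly $O_p(sT^{-1/2})$. The remainder lies between $c\|L-L^\dagger\|_2^2$ and $C\|L-L^\dagger\|_2^2$. Some candidate is within $O_p(T^{-1/2})$ of $L^\dagger$. Applying Lemma 3 conditionally on the controls gives
$$\|\widehat L-L^\dagger\|_2^2=O_p(sT^{-1/2}+T^{-1})=o_p(s^2).$$
Taking the difference between the post- and pre-treatment means of $\widehat L$ shows that its coefficient on $d_t$ is $4s/5+o_p(s)$. ∎

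**Proof of Theorem 5.** In this proof the window $h$ in $\kappa$ tends to zero. Fix either regime. For $a\in\mathbb R^{N+1}$, consider the identified quantity
$$H_h(a)=h^{-r}\,\mathbb E\prod_{i=1}^{N+1}\frac{\kappa(y_{it},a_i)}h .$$
By (c), given the state, the $i$-th term of the product has mean
$$-j_{it}\big(1-|a_i-Q_{it}(\tau_0)|/h\big)_++O(h).$$

Use conditional independence and expand the product. By (a) and (b), any $l$ of these triangular functions are simultaneously nonzero with probability $O(h^{\min\{l,r\}})$. A term containing $l\le N$ of them thus has expectation $O(h^{N+1-l+\min\{l,r\}})=O(h^{r+1})$. Only the term containing all $N+1$ of them can contribute to the limit of $H_h(a)$.

Let $V_d$ be the affine subspace $\{(c_i+\lambda_i'f+\delta(\tau_0)d\,\mathbf 1\{i=1\})_i:f\in\mathbb R^r\}$, where $d\in\{0,1\}$ indicates the regime. If $a\notin V_d$, the remaining term vanishes for small $h$, so $H_h(a)\to0$.

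Now let $a\in V_d$ correspond to the factor value $f$. By (d), the remaining term has absolute value at least
$$c\,h^{-r}\,\mathbb E\Big[\prod_i|j_{it}|\;\mathbf 1\{|f_t-f|\le ch\}\Big].$$
By (b), (d) and Lebesgue's differentiation theorem, this has a positive limit on a set of $f$ of positive measure.

Hence $V_d$ is the affine hull of $\{a:H_h(a)\not\to0\}$, and it is identified. Finally, $V_1=V_0+\delta(\tau_0)e_1$, where $e_1$ is the first coordinate vector. The control loadings span $\mathbb R^r$, so $e_1$ is not parallel to $V_0$. This determines $\delta(\tau_0)$. ∎
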